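\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers, sort&compress]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bT}{\boldsymbol{T}}

\title{Universality of Projected Neural Additive Models \\ from a Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Projected neural additive models (PNAMs) are sums of single-variable functions of linear projections of the input.
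Phan, Du, Clayton, and Sun show that they approximate every continuous function on a compact set, using the Stone--Weierstrass theorem and an inductive decomposition of polynomials.
Classical arguments avoid the decomposition but still rest on a multi-variable density or duality theorem.
We give a half-page proof that uses no such theorem.
A Gaussian-weighted average of finitely many values of the target is a quotient of two exponential sums, and a geometric series removes the denominator.
What remains is a PNAM.
The argument applies to every compact set and to both polynomial and neural network bases.
As a supplement, we recover the rate $\mathcal{O}(M^{-s/(N-1)})$ for $\mathcal{C}^s$ functions of $N$ inputs with $M$ projections, with one interpolation formula in place of the induction.
\end{abstract}

\section{Introduction}
Neural additive models \citep{agarwal2021} are easy to inspect because each input passes through its own network, and for the same reason they cannot express interactions between inputs.
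The projected neural additive model (PNAM) of \citet{phan2025} first mixes the inputs by a linear transformation $\bT$.
The main theorem of \citet[Theorem 2.1]{phan2026} states that this makes the model a universal approximator.
Their proof replaces the target by a polynomial, using the Stone--Weierstrass theorem.
It then splits the polynomial into functions of single projections by means of three bivariate lemmas and an induction on the dimension.

\paragraph{Contributions.}
Our main contribution is a direct proof of this theorem (Theorem \ref{thm:approx}).
Its multi-variable part consists of one estimate for a weighted average and the formula for a finite geometric sum.
It needs no density theorem, no extension of the target beyond its domain, no integration, and no linear system.
Its single-variable part only asks the bases to approximate multiples of $e^z$, which we verify rather than cite.
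The approximant is explicit, and one transformation $\bT$ serves any number of outputs (Section \ref{subsec:outputs}).
For completeness, we also give short proofs, along classical lines, of the approximation rate and the polynomial reproducing property of \citep{phan2026} (Theorems \ref{thm:rate} and \ref{thm:reprod}).
The main proof uses neither.

\paragraph{Related work.}
A PNAM is a sum of ridge functions, as in projection pursuit regression \citep{friedman1981}, and the density of such sums is classical; see \citep{pinkus1999}.
The shortest proof we know, and the one closest to ours, appears in \citet{diaconis1984}: exponential sums form an algebra that separates points, so the Stone--Weierstrass theorem applies.
\citet{hornik1989} argue likewise with cosines, and the method remains in use \citep{krylov2026}.
We keep this algebra but prove its density directly.
The duality argument of \citet{cybenko1989} relies instead on the Hahn--Banach theorem, the Riesz representation theorem, and the uniqueness of Fourier transforms.
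The elementary proof of \citet{monico2024} avoids these tools, but it needs three hidden layers and does not produce a sum of ridge functions.

Each ingredient of our proof is known.
The weighted average is of the type introduced by \citet{nadaraya1964}, \citet{watson1964}, and \citet{shepard1968}.
\citet{liu2025} use a softmax of affine functions to select nearby grid points in their proof that attention is universal, and \citet{calafiore2019} approximate positive functions by quotients of generalized posynomials.
Those models are allowed to divide, whereas a PNAM is not.
We remove the division with the usual Neumann series for a reciprocal.
We claim only the combination of these steps, which we have not seen used to prove the density of ridge functions.

\section{Projected neural additive models} \label{sec:pnams}
A PNAM with input $\bchi \in \R^N$ and $M$ projections is a function
\[
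\widehat{\F}(\bchi) = \sum_{i=1}^M g_i(\bt_i \cdot \bchi),
\]
where $\bt_1, \dots, \bt_M$ are the rows of a matrix $\bT \in \R^{M \times N}$, and the bases $g_i$ belong to a prescribed family $\G$ of functions from $\R$ to $\R$.
In \citep{phan2026}, $\G$ consists of the polynomials or of the 1D networks
\begin{equation}
\label{eq:mlp}
z \mapsto \boldsymbol{W}^{(L)} A\left(\boldsymbol{W}^{(L-1)} \cdots A\left(\boldsymbol{W}^{(1)} z + \boldsymbol{s}^{(1)}\right) \cdots + \boldsymbol{s}^{(L-1)}\right),
\end{equation}
with $L \geq 2$ layers, unrestricted widths, and activation $A$.
We use only one property of $\G$:
\begin{equation}
\label{eq:E}
\text{on each compact interval, each function $\zeta e^z$, $\zeta \in \R$, is a uniform limit of members of $\G$.}
\tag{E}
\end{equation}
Polynomials satisfy \eqref{eq:E} by the Taylor series of $e^z$.
Hence so does every family that approximates polynomials on compact intervals, which is the property of networks used in \citep{phan2026}.
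For the SiLU activation $A(z) = z/(1 + e^{-z})$ of their experiments, one neuron suffices,\footnote{\citet{ritter1999} exploits the same phenomenon for the logistic function and other ``nearly exponential'' activations.} since
\[
\frac{A(z-b)}{A(-b)} = e^z \left(1 - \frac{z}{b}\right) \frac{1 + e^{-b}}{1 + e^{z-b}} \longrightarrow e^z \qquad (b \to \infty)
\]
uniformly on compact intervals.
Lemma \ref{lem:networks} verifies \eqref{eq:E} for every continuous nonpolynomial activation and every fixed depth.

\subsection{Universal approximation and approximation rate} \label{subsec:approx}
Call a finite sum $\sum_i \zeta_i e^{\bt_i \cdot \bchi}$ an \emph{exponential sum}.
Constants, sums, and products of exponential sums are exponential sums, because $e^{\bt \cdot \bchi} e^{\bt' \cdot \bchi} = e^{(\bt + \bt') \cdot \bchi}$.
The idea of the proof is that a Gaussian centered at $\bxi$ factors as
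\begin{equation}
\label{eq:factor}
e^{-\lambda |\bchi - \bxi|^2} = e^{-\lambda |\bchi|^2} \, e^{2 \lambda \bxi \cdot \bchi - \lambda |\bxi|^2},
\end{equation}
where $|\cdot|$ is the Euclidean norm.
The second factor is a function of one projection.
The first does not depend on the center, so it cancels from any weighted average.

\begin{theorem}[Universal approximation]
\label{thm:approx}
Let $\G$ be the polynomials, the networks \eqref{eq:mlp} with a continuous nonpolynomial activation, or any other family satisfying \eqref{eq:E}.
Let $\D \subset \R^N$ be nonempty and compact, let $\F: \D \to \R$ be continuous, and let $\varepsilon > 0$.
Then there are $M \geq 1$, a matrix $\bT \in \R^{M \times N}$, and $g_1, \dots, g_M \in \G$ with
\[
\left|\F(\bchi) - \sum_{i=1}^M g_i(\bt_i \cdot \bchi)\right| < \varepsilon \qquad \text{for all } \bchi \in \D.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Averaging.}
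Let $|\F| \leq B$ on $\D$.
By uniform continuity, choose $\delta > 0$ so that the values of $\F$ at points within distance $2\delta$ differ by at most $\varepsilon/4$.
By compactness, choose $\bxi_1, \dots, \bxi_m \in \D$ so that every point of $\D$ is within $\delta$ of one of them.
For $\lambda > 0$ and $\bchi \in \D$, the weights
\[
p_j(\bchi) = \frac{e^{-\lambda |\bchi - \bxi_j|^2}}{\sum_{l=1}^m e^{-\lambda |\bchi - \bxi_l|^2}}
\]
are positive and sum to one.
The denominator is at least $e^{-\lambda \delta^2}$, so $p_j(\bchi) \leq e^{-3 \lambda \delta^2}$ whenever $|\bchi - \bxi_j| > 2\delta$.
Separating these indices from the others gives
\begin{equation}
\label{eq:average}
\Big|\F(\bchi) - \sum_j p_j(\bchi) \F(\bxi_j)\Big| \leq \sum_j p_j(\bchi) \, |\F(\bchi) - \F(\bxi_j)| \leq \frac{\varepsilon}{4} + 2 B m e^{-3 \lambda \delta^2}.
\end{equation}
Fix $\lambda$ so that the right-hand side is less than $\varepsilon/3$.

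\medskip\noindent
\textbf{Step 2: Removing the denominator.}
By Eq.~\eqref{eq:factor}, the average $\sum_j p_j \F(\bxi_j)$ is the quotient $U/V$ of the exponential sums
\[
U(\bchi) = c \sum_j \F(\bxi_j) \, e^{2 \lambda \bxi_j \cdot \bchi - \lambda |\bxi_j|^2}, \qquad
V(\bchi) = c \sum_j e^{2 \lambda \bxi_j \cdot \bchi - \lambda |\bxi_j|^2},
\]
where we choose $c > 0$ so that $V \leq 1$ on $\D$.
For every $n \geq 1$, the function
\begin{equation}
\label{eq:geometric}
S_n = U \sum_{k=0}^{n-1} (1 - V)^k = \frac{U}{V} - \frac{U}{V} (1 - V)^n
\end{equation}
is an exponential sum by the first expression.
By the second, $|U/V - S_n| \leq B (1 - \min_{\D} V)^n$ on $\D$.
Since $\min_{\D} V > 0$, we can fix $n$ so that this is less than $\varepsilon/3$.

\medskip\noindent
\textbf{Step 3: Reading off the model.}
Write $S_n(\bchi) = \sum_{i=1}^M \zeta_i e^{\bt_i \cdot \bchi}$, and let $\bT$ have rows $\bt_i$.
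By \eqref{eq:E}, choose $g_i \in \G$ within $\varepsilon/(3M)$ of $\zeta_i e^z$ on the bounded set $\{\bt_i \cdot \bchi : \bchi \in \D\}$.
Then $\sum_i g_i(\bt_i \cdot \bchi)$ is within $\varepsilon/3$ of $S_n$ on $\D$, and the three errors sum to less than $\varepsilon$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
The proof in \citep{diaconis1984} is short because the Stone--Weierstrass theorem does all of the multi-variable approximation.
The standard proof of that theorem \citep[Theorem 7.32]{rudin1976} approximates the absolute value by polynomials, deduces closure under maxima and minima, interpolates at pairs of points, and runs two successive covering arguments.
The elementary proof of \citet{brosowski1981} uses two separation lemmas and a decomposition into level sets.
Equations \eqref{eq:average} and \eqref{eq:geometric} replace all of this work.
The usual constructions with Bernstein polynomials or convolution kernels first extend $\F$ to a box or to $\R^N$, and then estimate moments or integrals of the kernel.
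Dividing by the sum of the weights makes both steps unnecessary, and Eq.~\eqref{eq:geometric} undoes the division in one line.
\end{remark}

We next record the rate of \citep[Theorem 2.2]{phan2026}, by the route taken there and in \citep{pinkus1999}.
For an integer $s \geq 1$, we take $\|\F\|_{\mathcal{C}^s} \leq B$ to mean that $\F$ is the restriction to $\D$ of a function in $\mathcal{C}^s(\R^N)$ whose partial derivatives of order at most $s$ are bounded by $B$.
The multi-variable Jackson theorem (see, e.g., \citep{bagby2002}) states that, for each integer $P \geq 0$, such a function is within $C B (P+1)^{-s}$ on $\D$ of a polynomial of total degree at most $P$.
The constant $C > 0$ depends only on $\D$, $s$, and $N$.

\begin{theorem}[Approximation rate]
\label{thm:rate}
Let $N \geq 2$, let $\D \subset \R^N$ be compact, and let $\|\F\|_{\mathcal{C}^s} \leq B$ with $B > 0$.
Let $\G$ be the polynomials or any family that approximates them uniformly on compact intervals.
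For every $M \geq 1$, some PNAM $\widehat{\F}$ with $M$ projections and bases in $\G$ satisfies
\[
\sup_{\D} |\F - \widehat{\F}| \leq 2^{s+1} C B M^{-s/(N-1)}.
\]
\end{theorem}

\begin{proof}
Put $P + 1 = \lfloor M^{1/(N-1)} \rfloor \geq M^{1/(N-1)}/2$.
The Jackson polynomial then has error at most $2^s C B M^{-s/(N-1)}$.
By Theorem \ref{thm:reprod}, it is a PNAM with polynomial bases and at most $(P+1)^{N-1} \leq M$ projections; assign the zero polynomial to any unused projections.
Replacing each basis by a sufficiently close member of $\G$ at most doubles the error bound.
\end{proof}

\subsection{Extension to multiple outputs} \label{subsec:outputs}
Given continuous targets $\F_1, \dots, \F_K$ on $\D$, choose $B$ and $\delta$ in Step 1 to be valid for all of them.
The points $\bxi_j$, the numbers $\lambda$, $c$, and $n$, and the function $V$ then depend only on $\D$, $B$, $\delta$, and $\varepsilon$.
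Equation \eqref{eq:geometric} reads
\[
S_n(\bchi) = \sum_{j=1}^m \F(\bxi_j) \left[c \, e^{2 \lambda \bxi_j \cdot \bchi - \lambda |\bxi_j|^2} \sum_{k=0}^{n-1} (1 - V(\bchi))^k\right],
\]
and the bracketed exponential sums are the same for every target $\F \in \{\F_1, \dots, \F_K\}$.
Their exponents therefore give one transformation $\bT$ that serves all $K$ outputs.
For given $B$ and $\delta$, its size does not depend on $K$.

\section{Limitations} \label{sec:limit}

\paragraph{Size of the construction.}
The proof of Theorem \ref{thm:approx} does not economize on projections.
The minimum of $V$ can be exponentially small in $\lambda$, which makes $n$ and $M$ very large.
The rate in Theorem \ref{thm:rate} does not come from this construction.
It relies on Jackson's theorem, as it does in \citep{phan2026}.

\paragraph{Scope.}
The cancellation in Eq.~\eqref{eq:factor} uses the inner product, so the argument does not prove the Stone--Weierstrass theorem for a general algebra.
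It also gives no information about the models found by training.

\section{Conclusion} \label{sec:concl}
The universality of PNAMs follows from two facts: a Gaussian-weighted average of samples is a quotient of exponential sums, and the reciprocal of a positive exponential sum is a uniform limit of exponential sums on any compact set.
Each takes a few lines to prove.
Together they replace both the Stone--Weierstrass theorem and the decomposition of multi-variable polynomials.

\appendix
\section{Appendix}

\subsection{Single-variable networks} \label{subsec:networks}
The proof in \citep{phan2026} cites the approximation property of 1D networks.
We include the part we need, so that Theorem \ref{thm:approx} depends on no cited result.
The argument is that of \citet{leshno1993}; see also \citep[Section 3]{pinkus1999}.

\begin{lemma}[Network bases]
\label{lem:networks}
Let $A$ be continuous and not a polynomial, and let $L \geq 2$.
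Then the $L$-layer networks \eqref{eq:mlp} approximate every polynomial uniformly on compact intervals.
In particular, they satisfy \eqref{eq:E}.
\end{lemma}

\begin{proof}
Let $\mathcal{V}$ be the closure, under locally uniform convergence, of the two-layer networks, that is, of the span of the functions $z \mapsto A(az + b)$.
Let $H = A * \varphi$, with $\varphi$ smooth and compactly supported.
Riemann sums show that $H(az + b) \in \mathcal{V}$ for all $a$ and $b$.
Since $H$ is smooth, difference quotients in $a$ converge locally uniformly in $z$.
Differentiating $k$ times in $a$ and setting $a = 0$ thus gives $H^{(k)}(b) z^k \in \mathcal{V}$.
For each $k \geq 0$, some $\varphi$ and $b$ give $H^{(k)}(b) \neq 0$.
Otherwise $A$, as a locally uniform limit of its mollifications, would be a limit of polynomials of degree less than $k$, and hence a polynomial.
Thus $\mathcal{V}$ contains every polynomial, which settles $L = 2$.

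To add a layer to a network $g$ on a compact interval $I$, take a two-layer network $h$ close to the identity on $g(I)$.
Then $h \circ g$ is close to $g$ on $I$, and after the adjacent linear maps are merged it has one more layer than $g$.
\end{proof}

\subsection{Polynomial reproducing} \label{subsec:reprod}
The next result is used only for Theorem \ref{thm:rate}.
It contains \citep[Theorem A.1]{phan2026}, where the number of projections is $(P+1)^{N-1}$.
The smaller count below is classical \citep{pinkus1999}, and the use of interpolation on a simplex of lattice points goes back to Biermann; see \citep{reznick1992}.

\begin{theorem}[Polynomial representation via interpolation]
\label{thm:reprod}
Let $N \geq 2$ and $P \geq 0$.
Let $\Lambda$ be the set of $\alpha \in \mathbb{Z}_{\geq 0}^{N-1}$ whose entries sum to at most $P$, and put $\bt_\alpha = (1, \alpha) \in \R^N$.
Every polynomial on $\R^N$ of total degree at most $P$ equals $\sum_{\alpha \in \Lambda} g_\alpha(\bt_\alpha \cdot \bchi)$ for some single-variable polynomials $g_\alpha$.
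The number of projections is $\binom{N+P-1}{P} \leq (P+1)^{N-1}$.
\end{theorem}

\begin{proof}
Write $\bchi = (\chi_1, \bchi')$, fix $0 \leq d \leq P$, and regard $q(\bu) = (\chi_1 + \bu \cdot \bchi')^d$ as a polynomial in $\bu \in \R^{N-1}$.
Its total degree is at most $P$, so Newton's forward-difference formula gives
\[
q(\bu) = \sum_{\alpha \in \Lambda} \Delta^\alpha q(\boldsymbol{0}) \prod_{j=1}^{N-1} \binom{u_j}{\alpha_j}.
\]
Each difference $\Delta^\alpha q(\boldsymbol{0})$ is a fixed integer combination of the values $q(\beta) = (\bt_\beta \cdot \bchi)^d$ with $0 \leq \beta_j \leq \alpha_j$, and all these $\beta$ lie in $\Lambda$.
Hence every coefficient of $q$, as a function of $\bchi$, lies in the span of $\{(\bt_\beta \cdot \bchi)^d\}_{\beta \in \Lambda}$.
By the multinomial theorem, these coefficients include a positive multiple of every monomial of degree $d$ in $\bchi$.
Expanding the given polynomial in monomials and collecting the terms with the same direction $\bt_\beta$ proves the claim.
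\end{proof}

\end{document}
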